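\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\FS}[1]{\|#1\|_{\mathrm F}^2}
\newcommand{\VS}[1]{\|#1\|_2^2}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cost}{\mathcal F}
\newcommand{\Fopt}{\mathrm F_{\mathrm{opt}}}
\newcommand{\Xopt}{\mathbf X_{\mathrm{opt}}}
\newcommand{\Xg}{\mathbf X_{\gamma}}
\newcommand{\mA}{\mathbf A}\newcommand{\mB}{\mathbf B}\newcommand{\mC}{\mathbf C}
\newcommand{\mE}{\mathbf E}\newcommand{\mG}{\mathbf G}\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}\newcommand{\mK}{\mathbf K}\newcommand{\mM}{\mathbf M}
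\newcommand{\mN}{\mathbf N}\newcommand{\mQ}{\mathbf Q}\newcommand{\mR}{\mathbf R}
\newcommand{\mU}{\mathbf U}\newcommand{\mV}{\mathbf V}\newcommand{\mW}{\mathbf W}
\newcommand{\mX}{\mathbf X}\newcommand{\mY}{\mathbf Y}\newcommand{\mZ}{\mathbf Z}
\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}\newcommand{\vp}{\mathbf p}

\begin{document}

\title{\bf Feature Selection for $k$-means Clustering\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit feature selection for $k$-means clustering. Boutsidis, Zouzias, Mahoney, and Drineas
proved that $O(k\log(k)/\varepsilon^2)$ features, sampled by approximate leverage scores, suffice for a
$(3+\varepsilon)$-approximate clustering. Their proof, like the later analyses of leverage score
sampling for this problem, uses a matrix concentration inequality to show that the sample preserves an
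entire $k$-dimensional subspace. We give a short, self-contained proof that has no such step. It
is enough that the sample does not shrink the distances between $k$ fixed points, and this
follows from a scalar tail bound. Everything else is handled by one variance computation and one
application of Markov's inequality. The algorithm, its running time, the approximation ratio, and the success
probability are those of the original theorem. The same argument proves the companion
theorem on random projections.
\end{abstract}

\section{Introduction}\label{sec:intro}

The running time of $k$-means algorithms grows with the number of features that describe each point, so it is
natural to shorten the description before clustering. One can keep a few of the given features, possibly
rescaled (\emph{feature selection}), or form a few linear combinations of them (\emph{feature extraction}).
In either case one would like a proof that little has been lost.

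Let $\vp_1,\dots,\vp_m\in\R^n$ be the points. A partition of $\{1,\dots,m\}$ into non-empty clusters
$\mathcal S_1,\dots,\mathcal S_k$, with centroids $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k$, has cost
\[
\sum_{j=1}^k\sum_{a\in\mathcal S_j}\VS{\vp_a-\boldsymbol\mu_j}.
\]
A dimensionality reduction method maps the points to $\R^r$, and the partition is computed there. The
approximation ratio is the cost of this partition on the original points, divided by the least possible cost.

The main theorem of Boutsidis, Zouzias, Mahoney, and Drineas~\cite[Theorem~11]{BZMD} states that a fast
randomized feature selection algorithm achieves ratio $3+\varepsilon$ with $r=O(k\log(k)/\varepsilon^2)$.
The difficulty is that the partition is chosen after the features have been sampled, so the analysis must
control exponentially many partitions at once. This paper does so by elementary means.

\begin{table}[ht]
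\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Reference} & \textbf{Method} & \textbf{Preserved uniformly} & \textbf{Tool for this step} & \textbf{Ratio}\\
\hline
\cite{BMD09,BZMD} & LS & a subspace & matrix concentration & $3+\varepsilon$\\
\hline
\cite{CYD,CEMMP,MM} & LS + residuals & a subspace & matrix concentration & $1+\varepsilon$\\
\hline
\cite[Theorem 19]{CEMMP} & RP & $\binom k2$ distances & Johnson--Lindenstrauss & $9+\varepsilon$\\
\hline
Theorem~\ref{thm:select} & LS & $\binom k2$ distances, from below & $e^{-t}\le 1-t+t^2/2$ & $3+\varepsilon$\\
\hline
\end{tabular}
\end{center}
\caption{\footnotesize How different analyses control all partitions at once. LS is sampling by leverage scores, and
RP is random projection. The first and last rows concern the same sampling scheme.}
\label{tab}
\end{table}

\subsection{Prior Work}

Drineas et al.~\cite{DFKVV} split the data matrix into its best rank-$k$ approximation and a residual,
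and obtained ratio $2$ from the singular value decomposition (SVD). Leverage score sampling for $k$-means was
introduced in~\cite{BMD09} and made faster in~\cite{BZMD}. Write $\mZ$ for the approximate top $k$ right singular vectors
and $\mW$ for the matrix that samples and rescales. The proof in~\cite{BZMD} quotes a matrix concentration
theorem~\cite{Mag,RV} to place every singular value of $\mZ\T\mW$ near one. It then compares the pseudo-inverse of
$\mZ\T\mW$ with its transpose, and combines this with approximate matrix multiplication~\cite{DKM} to reconstruct the
low-rank part of the data from the sample. The exposition~\cite{Cha} follows the same route. The deterministic
methods of~\cite{BM} also work through the smallest singular value.

Cohen et al.~\cite{CEMMP} reached ratio $1+\varepsilon$ with a different distribution, which mixes the leverage
scores with the column norms of the residual. Their analysis was simplified by Chowdhury, Yang, and Drineas~\cite{CYD} and
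by Musco and Musco~\cite{MM}; the latter is the simplest treatment we know. These proofs expand the error into a head
term, a cross term, and a tail term. The head term is bounded by a subspace embedding, which for sampling again
comes from matrix concentration.

A second idea of Cohen et al.~\cite[Theorem~19]{CEMMP} is to preserve only the distances between the optimal
centroids, and to pass from points to centroids by the triangle inequality. For random projections this gives
ratio $9+\varepsilon$. Makarychev, Makarychev, and Razenshteyn~\cite{MMR} removed the loss for such projections by a
considerably longer argument, based on a robust Kirszbraun-type extension theorem.

\subsection{Summary of our Contributions}

We prove the feature selection theorem of~\cite{BZMD} in full (Theorem~\ref{thm:select}) without estimating any singular
value or spectral norm of a sampled matrix. The matrix concentration theorem, the pseudo-inverse comparison, and the
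reconstruction step (Lemmas 6, 14, and 8 of~\cite{BZMD}) all disappear. What remains is a deterministic
inequality proved by Cauchy--Schwarz (Lemma~\ref{lem:main}) and elementary facts about averages
(Lemmas~\ref{lem:tail} and~\ref{lem:sampling}). Table~\ref{tab} summarizes the comparison.

We borrow the expansion of the error from~\cite{CEMMP,MM} and the use of the optimal centroids from~\cite{CEMMP}.
The new step is to apply the centroids to the \emph{error} in the head term and not to the cost itself. The constant
lost in the triangle inequality then multiplies only a small quantity, and does not enter the leading term of the ratio.

Lemma~\ref{lem:main} also yields the random projection theorem of~\cite{BZMD} from a fourth moment bound
(Theorem~\ref{thm:project}). The auxiliary Lemmas~\ref{lem:svd}--\ref{lem:signs} are known, and we prove all of them,
including the guarantee of the approximate SVD that the algorithm calls.

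\section{Linear Algebraic Formulation and our Approach}

\subsection{Linear Algebraic Formulation of $k$-means}

The points are the rows of $\mA\in\R^{m\times n}$, and $2\le k\le\min\{m,n\}$. We write $\mY_{(a)}$ for row $a$ of a
matrix $\mY$, and $\ip{\mY}{\mY'}=\sum_{a,i}\mY_{ai}\mY'_{ai}$ for the inner product that defines the Frobenius norm.
Multiplying by an orthogonal projection, on either side, does not increase this norm.

The \emph{indicator matrix} $\mX\in\R^{m\times k}$ of a partition has $\mX_{aj}=|\mathcal S_j|^{-1/2}$ for
$a\in\mathcal S_j$ and zeros elsewhere. The orthogonal projection $\mI-\mX\mX\T$ subtracts from each row the centroid
of its cluster. So the cost of the partition on the rows of any matrix $\mY$ is
\begin{equation}\label{eq:pairs}
\cost(\mY,\mX)=\FS{(\mI-\mX\mX\T)\mY}
=\sum_{j=1}^k\frac1{2|\mathcal S_j|}\sum_{a,b\in\mathcal S_j}\VS{\mY_{(a)}-\mY_{(b)}},
\end{equation}
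where the last equality follows by expanding each square about the centroid. Fix a minimizer $\Xopt$ of
$\cost(\mA,\cdot)$, and let $\Fopt=\cost(\mA,\Xopt)$.

\begin{definition}\label{def:approx}
Let $\gamma\ge1$. A \emph{$\gamma$-approximation algorithm with failure probability $\delta_\gamma$} is one that, on every
input $(\mC,k)$, outputs an indicator matrix $\Xg$ which satisfies $\cost(\mC,\Xg)\le\gamma\min_{\mX}\cost(\mC,\mX)$ with
probability at least $1-\delta_\gamma$.
\end{definition}

\subsection{Our Approach}\label{sec:approach}

Let $\mZ\in\R^{n\times k}$ have orthonormal columns. Split $\mA=\mB+\mE$ along the span of $\mZ$, and then split
$\mB=\mM+\mR$ along the optimal clustering of $\mA$:
\[
\mB=\mA\mZ\mZ\T,\qquad \mE=\mA-\mB,\qquad \mM=\Xopt\Xopt\T\mB,\qquad \mR=\mB-\mM .
\]
The matrix $\mM$ may be large, but it has \emph{at most $k$ distinct rows}, the projected optimal centroids.
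The other two pieces are small: $\mE$ by the choice of $\mZ$ below, and $\mR$ because
\begin{equation}\label{eq:R}
\FS{\mR}=\FS{(\mI-\Xopt\Xopt\T)\mA\mZ\mZ\T}\le\Fopt .
\end{equation}
The next lemma compares the costs on $\mA$ and on a reduced dataset $\mA\mW$.

\begin{lemma}\label{lem:main}
Let $\mW\in\R^{n\times r}$, $\mH=(\mI-\mW\mW\T)\mZ$, and $\eta>0$. Suppose that
\begin{equation}\label{eq:centers}
\VS{(\mM_{(a)}-\mM_{(b)})\mW}\ \ge\ (1-\eta)\VS{\mM_{(a)}-\mM_{(b)}}\qquad\text{for all } a,b.
\end{equation}
Then every indicator matrix $\mX$ satisfies
\[
(1-8\eta)\,\cost(\mA,\mX)\ \le\ \cost(\mA\mW,\mX)+\FS{\mE}+\frac{\FS{\mR\mH}+\FS{\mE\mH}}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $\mQ=\mI-\mX\mX\T$ and $x=\FN{\mQ\mA}$, so that $x^2=\cost(\mA,\mX)\ge\Fopt$. Then $\FN{\mQ\mB}\le x$, and
Eqn.~\eqref{eq:R} gives $\FN{\mQ\mM}\le\FN{\mQ\mB}+\FN{\mR}\le2x$. Consider the symmetric bilinear form
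\[
D(\mY,\mY')=\ip{\mQ\mY}{\mQ\mY'}-\ip{\mQ\mY\mW}{\mQ\mY'\mW}=\ip{\mQ\mY(\mI-\mW\mW\T)}{\mQ\mY'} .
\]
Since $\mA=\mB+\mE$ and $\mR=\mB-\mM$,
\[
x^2-\cost(\mA\mW,\mX)=D(\mA,\mA)
=\underbrace{D(\mM,\mM)}_{\theta_1}+\underbrace{D(\mR,\mB+\mM)}_{\theta_2}
+\underbrace{D(\mE,2\mB)}_{\theta_3}+\underbrace{D(\mE,\mE)}_{\theta_4}.
\]
By Eqns.~\eqref{eq:pairs} and~\eqref{eq:centers}, $\cost(\mM\mW,\mX)\ge(1-\eta)\cost(\mM,\mX)$. Hence
$\theta_1\le\eta\FS{\mQ\mM}\le4\eta x^2$.

Whenever $\mY'=\mY'\mZ\mZ\T$, the Cauchy--Schwarz inequality gives
\[
D(\mY,\mY')=\ip{\mQ\mY\mH}{\mQ\mY'\mZ}\le\FN{\mY\mH}\,\FN{\mQ\mY'} .
\]
This applies to $\mY'=\mB+\mM$ and to $\mY'=2\mB$. Using also $uv\le\eta u^2/4+v^2/\eta$, we get
\[
\theta_2\le3x\FN{\mR\mH}\le\tfrac94\eta x^2+\FS{\mR\mH}/\eta,
\qquad
\theta_3\le2x\FN{\mE\mH}\le\eta x^2+\FS{\mE\mH}/\eta .
\]
Finally, $\theta_4\le\FS{\mQ\mE}\le\FS{\mE}$. Add the four bounds and note that $4+\frac94+1\le8$.
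\end{proof}

In words, a partition that is cheap on $\mA\mW$ is cheap on $\mA$, up to error terms that do not depend on the
partition. These terms are squared Frobenius norms, so their expectations are easy to bound, and
Eqn.~\eqref{eq:centers} involves at most $\binom k2$ vectors.

\section{Preliminaries}

\paragraph{Singular Value Decomposition.}
Let the columns of $\mV_k\in\R^{n\times k}$ be the top $k$ right singular vectors of $\mA$. (If a matrix has rank below
$k$, we complete its singular vectors arbitrarily to $k$ orthonormal vectors.) Among matrices of rank at most $k$,
the matrix $\mA_k=\mA\mV_k\mV_k\T$ is nearest to $\mA$ in the Frobenius norm. Comparing it with $\Xopt\Xopt\T\mA$ gives
\begin{equation}\label{eq:svd}
\FS{\mA-\mA_k}\le\Fopt .
\end{equation}

\paragraph{Approximate Singular Value Decomposition.}
The routine $\mathrm{FastFrobeniusSVD}(\mA,k,\varepsilon)$ of~\cite{BDM} draws a standard Gaussian matrix
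$\mG\in\R^{n\times s}$, where $s=k+\lceil k/\varepsilon+1\rceil$. It computes an orthonormal basis $\mU$ for the column
space of $\mA\mG$, and outputs the matrix $\mZ\in\R^{n\times k}$ of the top $k$ right singular vectors of $\mU\T\mA$.

\begin{lemma}[\cite{BDM}]\label{lem:svd}
For $0<\varepsilon<1$, this takes $O(mnk/\varepsilon)$ time, and
$\Expect\FS{\mA-\mA\mZ\mZ\T}\le(1+\varepsilon)\FS{\mA-\mA_k}$.
\end{lemma}

\noindent The standard proof is given in the Appendix.

\paragraph{A Scalar Tail Bound.}
Our only exponential inequality is the following one; see, e.g., \cite{Mau}.

\begin{lemma}\label{lem:tail}
Let $\bar\xi$ be the average of $r$ independent copies of a random variable $\xi\ge0$ with $\Expect\xi=1$ and
$\Expect\xi^2\le\kappa$. For $\eta>0$, we have $\Prob(\bar\xi<1-\eta)\le e^{-\eta^2r/(2\kappa)}$.
\end{lemma}

\begin{proof}
Let $\lambda=\eta/\kappa$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have
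$\Expect e^{-\lambda\xi}\le e^{-\lambda+\lambda^2\kappa/2}$. So the probability is at most
$\Expect e^{\lambda r(1-\eta-\bar\xi)}\le e^{r(-\lambda\eta+\lambda^2\kappa/2)}=e^{-\eta^2r/(2\kappa)}$.
\end{proof}

\subsection{Randomized Sampling}\label{sec:sampling}

Fix $\mZ\in\R^{n\times k}$ with orthonormal columns. Its normalized leverage scores $p_i=\VS{\mZ_{(i)}}/k$ sum to one.
Let the random vector $\vw$ equal $\mathbf e_i/\sqrt{p_i}$ with probability $p_i$, where $\mathbf e_i$ is the $i$-th standard
basis vector of $\R^n$. Take independent copies $\vw_1,\dots,\vw_r$ of $\vw$, and put
\begin{equation}\label{eq:W}
\mW=r^{-1/2}\,[\vw_1,\dots,\vw_r],\qquad \mH=(\mI-\mW\mW\T)\mZ .
\end{equation}
This $\mW$ is the matrix written $\mathbf{\Omega S}$ in~\cite{BZMD}. The second bound below is the usual variance
computation for sampled matrix products~\cite{DKM}.

\begin{lemma}\label{lem:sampling}
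For every fixed matrix $\mY$ with $n$ columns, every fixed $\vv$ in the column space of $\mZ$, and $\eta>0$,
\[
\Expect\FS{\mY\mW}\le\FS{\mY},\qquad
\Expect\FS{\mY\mH}\le\frac kr\FS{\mY},\qquad
\Prob\big(\VS{\vv\T\mW}<(1-\eta)\VS{\vv}\big)\le e^{-\eta^2r/(2k)} .
\]
\end{lemma}

\begin{proof}
By construction, $\VS{\mZ\T\vw}=k$ always. The matrix $\Expect\vw\vw\T$ is diagonal, with $i$-th entry $1$ if
$\mZ_{(i)}\ne\mathbf 0$ and $0$ otherwise. Hence $\Expect\vw\vw\T\mZ=\mZ$, and
$\Expect\FS{\mY\mW}=\Expect\VS{\mY\vw}\le\FS{\mY}$.

Next, $\mY\mW\mW\T\mZ$ is the average of $r$ independent copies of $\mY\vw\vw\T\mZ$, whose mean is $\mY\mZ$. Summing the
variances of the entries,
\begin{equation}\label{eq:var}
\Expect\FS{\mY\mH}\le\frac1r\Expect\big[\VS{\mY\vw}\,\VS{\mZ\T\vw}\big],
\end{equation}
and the right side is at most $\frac kr\FS{\mY}$.

For the last bound we may take $\vv$ to be a unit vector. Then $\xi=(\vv\T\vw)^2$ has mean $1$, and
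$\xi\le\VS{\mZ\T\vw}=k$. So $\Expect\xi^2\le k$, and Lemma~\ref{lem:tail} applies.
\end{proof}

\subsection{Random Projections}\label{sec:signs}

The next lemma is used only in Section~\ref{sec:project}.

\begin{lemma}\label{lem:signs}
Define $\mW$ and $\mH$ by Eqn.~\eqref{eq:W}, but with $\vw$ uniform in $\{\pm1\}^n$. For fixed $\mY$ and $\vv$, and $\eta>0$,
the variable $\FS{\mY\mW}$ has mean $\FS{\mY}$ and variance at most $2\FN{\mY}^4/r$, and
\[
\Expect\FS{\mY\mH}\le\frac{3k}r\FS{\mY},\qquad
\Prob\big(\VS{\vv\T\mW}<(1-\eta)\VS{\vv}\big)\le e^{-\eta^2r/6}.
\]
\end{lemma}

\begin{proof}
We have $\Expect\vw\vw\T=\mI$ and $\Expect(\vv\T\vw)^4=3\|\vv\|_2^4-2\sum_iv_i^4\le3\|\vv\|_2^4$. This gives the mean and, by
Lemma~\ref{lem:tail}, the tail bound. Applying Cauchy--Schwarz to each pair of rows, we also get
$\Expect[\VS{\mY\vw}\VS{\mY'\vw}]\le3\FS{\mY}\FS{\mY'}$. Take $\mY'=\mY$ for the variance. Take $\mY'=\mZ\T$ in
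Eqn.~\eqref{eq:var}, which used only $\Expect\vw\vw\T\mZ=\mZ$, for the remaining bound.
\end{proof}

\section{Feature Selection with Randomized Sampling}\label{sec:select}

We now analyze Algorithm~1 of~\cite{BZMD}, with the number of samples left as a parameter.

\begin{framed}
\noindent\textbf{Algorithm 1} (feature selection~\cite{BZMD}).\\
\textbf{Input:} $\mA\in\R^{m\times n}$, integers $k$ and $r$, and $0<\varepsilon<1/3$.\\
\textbf{Output:} $r$ rescaled columns of $\mA$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute $\mZ=\mathrm{FastFrobeniusSVD}(\mA,k,\varepsilon)$.
\item Draw $\mW\in\R^{n\times r}$ from the leverage scores of $\mZ$, as in Section~\ref{sec:sampling}.
\item Output $\mC=\mA\mW$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:select}
Let $0<\varepsilon<1/3$ and $r\ge4\cdot10^4\,k\ln(10k)$. Algorithm~1 runs in $O(mnk/\varepsilon+r)$ time. Let $\Xg$ be the
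output on $(\mC,k)$ of any $\gamma$-approximation algorithm with failure probability $\delta_\gamma$. With probability at
least $0.2-\delta_\gamma$,
\[
\FS{\mA-\Xg\Xg\T\mA}\le\big(1+(2+\varepsilon)\gamma\big)\,\FS{\mA-\Xopt\Xopt\T\mA}.
\]
\end{theorem}

In~\cite{BZMD} the number of samples is $r=4c_1k\ln(200k)/\varepsilon^2$ with $c_1=16\cdot10^6$. This value satisfies our
hypothesis, and for it $O(mnk/\varepsilon+r)$ is within the time bound stated there. So Theorem~\ref{thm:select} contains
\cite[Theorem~11]{BZMD}. Our threshold for $r$ does not depend on $\varepsilon$, because the factor $2$ leaves room for a fixed
sampling error.

\begin{proof}
Let $\eta=0.01$ and $\alpha=1+(2+\varepsilon)\gamma$. Condition on $\mZ$, which fixes the matrices $\mM$, $\mR$, and $\mE$ of
Section~\ref{sec:approach}. The matrix $\mM$ has at most $k$ distinct rows, and their transposes lie in the column space of
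$\mZ$. By Lemma~\ref{lem:sampling}, Eqn.~\eqref{eq:centers} fails with probability at most $\binom k2(10k)^{-2}<0.01$.
By Definition~\ref{def:approx}, the inequality $\cost(\mA\mW,\Xg)\le\gamma\,\cost(\mA\mW,\Xopt)$ fails with probability at most
$\delta_\gamma$. When neither fails, Lemma~\ref{lem:main} gives $0.92\,\cost(\mA,\Xg)\le T$, where
\[
T=\gamma\FS{(\mI-\Xopt\Xopt\T)\mA\mW}+\FS{\mE}+\frac{\FS{\mR\mH}+\FS{\mE\mH}}{\eta}\ \ge\ 0 .
\]
We bound the mean of $T$. By Lemma~\ref{lem:sampling}, Eqn.~\eqref{eq:R}, and $k/r\le\eta^2$,
\[
\Expect[T\mid\mZ]\le\gamma\Fopt+\FS{\mE}+\eta\big(\Fopt+\FS{\mE}\big)\le1.01\big(\gamma\Fopt+\FS{\mE}\big).
\]
Averaging over $\mZ$ with Lemma~\ref{lem:svd} and Eqn.~\eqref{eq:svd},
\[
\Expect T\le1.01\,(1+\varepsilon+\gamma)\Fopt\le1.01\cdot0.7\,\alpha\Fopt .
\]
The last step holds because $0.7\alpha-(1+\varepsilon+\gamma)=(0.4+0.7\varepsilon)(\gamma-1)+0.1(1-3\varepsilon)\ge0$.
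Markov's inequality now gives $\Prob(T>0.92\,\alpha\Fopt)\le0.707/0.92<0.77$. (If $\Fopt=0$, then $T=0$ almost surely.)
Therefore $\cost(\mA,\Xg)\le\alpha\Fopt$, except with probability at most $0.01+\delta_\gamma+0.77<0.8+\delta_\gamma$.

Step~1 takes $O(mnk/\varepsilon)$ time. In Step~2 the probabilities take $O(nk)$ time, and $r$ draws from a distribution on $n$
items take $O(n+r)$ time by the alias method~\cite{Vose}. Step~3 takes $O(mn+r)$ time, since a column that is drawn repeatedly
needs to be stored only once.
\end{proof}

\paragraph{Discussion.}
Eqn.~\eqref{eq:centers} is strictly weaker than a subspace embedding. By Lemma~\ref{lem:signs}, it can hold with
$O(\log(k)/\eta^2)$ columns, in which case $\mZ\T\mW$ does not even have rank $k$ when $k$ is large. We can work with so little
because Eqn.~\eqref{eq:pairs} expresses a clustering cost through pairwise distances. For the same reason our argument is
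specific to $k$-means, whereas the proofs by subspace embedding also cover arbitrary rank-$k$ projections in place of $\mX\mX\T$.

\section{Feature Extraction with Random Projections}\label{sec:project}

Algorithm~2 of~\cite{BZMD} outputs $\mC=\mA\mW$, where $\mW$ is the rescaled sign matrix of Section~\ref{sec:signs} and
$r=3330\cdot15^2\,k/\varepsilon^2$. The following statement contains the approximation guarantee of \cite[Theorem~12]{BZMD}.
The original proof obtains a subspace embedding from the Johnson--Lindenstrauss lemma and a net argument.

\begin{theorem}\label{thm:project}
Let $0<\varepsilon<1/3$ and $r\ge2\cdot10^5\,k/\varepsilon^2$. Let $\mW\in\R^{n\times r}$ have independent entries, uniform in
$\{\pm1/\sqrt r\}$. Let $\Xg$ be the output on $(\mA\mW,k)$ of any $\gamma$-approximation algorithm with failure probability
$\delta_\gamma$. With probability at least $0.97-\delta_\gamma$,
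\[
\FS{\mA-\Xg\Xg\T\mA}\le\big(1+(1+\varepsilon)\gamma\big)\,\FS{\mA-\Xopt\Xopt\T\mA}.
\]
\end{theorem}

The ratio is better than in Theorem~\ref{thm:select} because the reduced cost of $\Xopt$ now has small variance.

\begin{proof}
Let $\eta=\varepsilon/24$, so that $r\ge300k/\eta^2$. Take $\mZ=\mV_k$, so that $\FS{\mE}\le\Fopt$ by Eqn.~\eqref{eq:svd}. By
Lemma~\ref{lem:signs}, Eqn.~\eqref{eq:centers} fails with probability at most $k^2e^{-50k}<0.01$. By the same lemma and
Eqn.~\eqref{eq:R}, each of
\[
\cost(\mA\mW,\Xopt)\le(1+\eta)\Fopt,\qquad \FS{\mR\mH}+\FS{\mE\mH}\le2\eta^2\Fopt
\]
fails with probability at most $0.01$; use Chebyshev's inequality for the first and Markov's for the second. If all three hold and
the clustering algorithm succeeds, Lemma~\ref{lem:main} gives
\[
\cost(\mA,\Xg)\le\frac{(1+\eta)\gamma+1+2\eta}{1-8\eta}\,\Fopt\le(1+12\eta)(1+\gamma)\Fopt
\le\big(1+(1+\varepsilon)\gamma\big)\Fopt .
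\]
Here we used $1+2\eta\le(1-8\eta)(1+12\eta)$, which is valid for $\eta\le1/48$, and then $12\eta(1+\gamma)\le\varepsilon\gamma$.
\end{proof}

\section{Conclusions}

The sampling and random projection theorems of~\cite{BZMD} both follow from one inequality, whose hypothesis concerns $k$ points
and whose error terms need only second moments. In the sampling theorem, the factor $\log k$ now comes from a union bound over pairs of
centroids. The third result of~\cite{BZMD}, on feature extraction by approximate SVD, already has a short proof without
concentration, and we have left it aside. Our proof bounds the tail term $\theta_4$ crudely. It would be interesting to
determine the best ratio that leverage scores alone can achieve.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:svd}}

This lemma is quoted without proof in~\cite{BZMD}. The argument below is that of~\cite{BDM,HMT}.

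\begin{proof}
Let $\mN=\mA-\mA_k$ and $\mG_1=\mV_k\T\mG$. Then $\mG_1$ is a $k\times s$ standard Gaussian matrix, and it is independent of
$\mN\mG$ because $\mN\mV_k=\mathbf 0$. Almost surely it has the right inverse $\mK=\mG_1\T(\mG_1\mG_1\T)^{-1}$. The matrix
\[
\mY=\mA\mG\mK\mV_k\T=\mA_k+\mN\mG\mK\mV_k\T
\]
has rank at most $k$, and its columns lie in the span of $\mU$. Therefore
\begin{align*}
\FS{\mA-\mA\mZ\mZ\T}&\le\FS{\mA-\mU\mU\T\mA\mZ\mZ\T}
=\FS{\mA-\mU\mU\T\mA}+\FS{\mU\T\mA-\mU\T\mA\mZ\mZ\T}\\
&\le\FS{\mA-\mU\mU\T\mA}+\FS{\mU\T\mA-\mU\T\mY}
=\FS{\mA-\mY}=\FS{\mN}+\FS{\mN\mG\mK}.
\end{align*}
The first inequality holds because $\mA\mZ\mZ\T$ is the nearest matrix to $\mA$ with rows in the span of $\mZ$. The second holds
because $\mU\T\mA\mZ\mZ\T$ is a best rank-$k$ approximation of $\mU\T\mA$. The equalities are the Pythagorean theorem.

By independence, $\Expect\FS{\mN\mG\mK}=\FS{\mN}\,\Expect\FS{\mK}$, and $\FS{\mK}$ is the trace of $(\mG_1\mG_1\T)^{-1}$.
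The $i$-th diagonal entry of this inverse is $1/d_i^2$, where $d_i$ is the distance from row $i$ of $\mG_1$ to the span of the other
rows. The variable $d_i^2$ is chi-squared with $s-k+1$ degrees of freedom, so $\Expect d_i^{-2}=1/(s-k-1)\le\varepsilon/k$. Hence
$\Expect\FS{\mK}\le\varepsilon$, which proves the bound.

Since $\mU$ has at most $\min\{m,n,s\}$ columns, the two matrix products, the orthonormalization, and the SVD each take
$O(mns)=O(mnk/\varepsilon)$ time.
\end{proof}

\end{document}
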